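# A Short Proof of the Stochastic Regret Bounds for Sleeping Experts and Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract** Kleinberg, Niculescu-Mizil and Sharma proved that, with stochastic rewards and adversarial availability, following the awake leader has regret at most $32\sum_i 1/\Delta_{i,i+1}$ against the best ordering. Here $\Delta_{i,i+1}$ is the gap between consecutive mean rewards. We derive this theorem from one pathwise inequality and one integral of Hoeffding's bound. The proof covers the general form of the theorem, which allows equal and nearly equal means, and lowers the constant from 32 to 9. The same two steps prove the companion theorem for sleeping bandits, also in its general form.

**Keywords** Sleeping experts · Multi-armed bandits · Regret

## 1 Introduction

In a sleeping experts problem, a learner chooses among $n$ actions for $T$ rounds, and an adversary decides in each round which actions are awake. The learner competes with the best *ordering* of the actions, where an ordering always plays its first awake action. After each round the learner sees either the rewards of all awake actions (the *best expert* setting) or only the reward it collected (the *multi-armed bandit* setting).

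Kleinberg, Niculescu-Mizil and Sharma (2010), henceforth KNS, introduced this benchmark. For stochastic rewards with means $\mu_1>\dots>\mu_n$, they proved that their expert algorithm FTAL and their bandit algorithm AUER have regret at most

$$32\sum_{i=1}^{n-1}\frac1{\mu_i-\mu_{i+1}}\qquad\text{and}\qquad(66\ln T+\mathcal O(1))\sum_{i=1}^{n-1}\frac1{\mu_i-\mu_{i+1}},$$

respectively. These are their Theorems 1 and 10. Their Theorems 6 and 12 are the general forms, which allow small or zero gaps. We take the FTAL bound as their main theorem, and we prove all four statements for the unmodified algorithms. Their lower bounds and their results on adversarial rewards are separate results, which we do not revisit.

The difficulty is that the best awake action keeps changing, so any of $\binom n2$ pairs of actions can be confused, yet the bound has only $n-1$ terms. The original proof for FTAL has four stages. It counts two kinds of anomalies for every pair. It telescopes each gap and uses inclusions between anomalies to reach a double sum. It reduces that double sum to a single sum by a separate inequality (Lemmas 4 and 5 of KNS). Finally, it reworks the telescoping to accommodate small gaps.

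We never sum over pairs. We bound the cost of a mistake by the *sizes* of the two estimation errors that caused it, after subtracting from each error a threshold that depends on its own action alone. The regret then splits into one series per action and sign of error, and each series is bounded in one line. The constants $32$ and $66\ln T+\mathcal O(1)$ become $9$ and $33\ln T+68$.

### 1.1 Terminology and Conventions

Action $k\in\{1,\dots,n\}$ has an unknown reward distribution $P_k$ on $[0,1]$ with mean $\mu_k$. For the analysis we number the actions so that $\mu_1\ge\dots\ge\mu_n$, and we put $\Delta_{i,j}=\mu_i-\mu_j$. We write $z_+=\max\{z,0\}$.

In round $t$ the adversary, who may use the whole past, announces a nonempty awake set $A_t$. The algorithm picks $x_t\in A_t$. Each awake action $k$ then draws a reward from $P_k$, independently of everything so far. Let $i_t=\min A_t$ be the best awake action, and let $\delta_t=\Delta_{i_t,x_t}$ be the *cost* of the round. The ordering $1,\dots,n$ plays $i_t$ and has the largest expected reward, so the regret against the best ordering is

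$$R_T=\mathbb E\sum_{t=1}^T\delta_t .$$

List the observed rewards of action $k$ in order, and continue the list with fresh draws from $P_k$ when the game ends. Whether a reward will be observed is settled before it is drawn, so this list is i.i.d. with law $P_k$. Let $Z_{k,s}$ be the average of its first $s$ entries, minus $\mu_k$. The only outside result needed for the two theorems is Hoeffding's inequality (Hoeffding, 1963): for either sign, every $s\ge1$ and every $x\ge0$,

$$\mathbb P[\pm Z_{k,s}>x]\le e^{-2sx^2}. \tag{1}$$

### 1.2 Related Work

*Stochastic sleeping problems.* The model, the algorithms and the form of the bounds are due to KNS. We also keep two observations from their proof. A mistake of FTAL comes from overrating the chosen expert or underrating the best awake one, and each of these two experts then receives a new sample. Slivkins (2014) recovered a sleeping bandit bound of this type from a general theorem about a different algorithm, contextual zooming. Chatterjee et al. (2017) analyzed Thompson sampling for sleeping bandits, and Cortes et al. (2019) extended the approach of KNS to feedback graphs.

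*Summing over many gaps.* Combinatorial bandits raise a similar accounting problem. Kveton et al. (2014) handle it with a telescoping inequality. That inequality can replace Lemma 4 of KNS, but it leaves the other three stages of their proof in place.

The closest precedent for our argument is the "reverse amortization" of Wang and Chen (2017). We borrow from it the step $\delta\le2\delta-g$, valid for any gap $g\le\delta$. The clipping technique of Simchowitz and Jamieson (2019) is related. Those papers analyze optimistic algorithms, and they subtract the gap from confidence radii that bound the errors with high probability. This costs a factor $\ln T$, which the FTAL bound cannot afford. We instead subtract gaps from the random errors themselves, for both the chosen and the best awake action, and take expectations directly. We know of no earlier analysis of FTAL along these lines. Our treatment of the confidence radius in Section 2.2 is essentially that of Wang and Chen.

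## 2 Stochastic Model of Rewards

Fix $\varepsilon\ge0$, a parameter of the analysis only. For each action $k$, let

$$u_k=\min\{\Delta_{i,k}:\Delta_{i,k}>\varepsilon\},\qquad d_k=\min\{\Delta_{k,j}:\Delta_{k,j}>\varepsilon\}$$

be its smallest upward and downward gaps exceeding $\varepsilon$. We use the conventions $\min\emptyset=\infty$, $1/\infty=0$ and $(z-\infty)_+=0$. If the means are distinct and $\varepsilon=0$, these are the gaps to the two neighbors of $k$, and

$$\sum_k\frac1{u_k}=\sum_k\frac1{d_k}=\sum_{i=1}^{n-1}\frac1{\Delta_{i,i+1}}.$$

Both algorithms play a never-observed action whenever one is awake. Call such a round *forced*, and let $M$ be the set of unforced rounds with $\delta_t>\varepsilon$. Each action $j$ is played in at most one forced round. If that round costs more than $\varepsilon$, then $u_j\le1$, so it costs at most $1\le1/u_j$. Hence, for both algorithms,

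$$R_T\le\varepsilon T+\sum_{k=1}^n\frac1{u_k}+\mathbb E\sum_{t\in M}\delta_t. \tag{2}$$

### 2.1 Best Expert Setting (Algorithm: FTAL)

> **Algorithm 1** (Follow the Awake Leader). If some awake expert has never been observed, play one such expert. Otherwise play an awake expert with the largest average observed reward, breaking ties arbitrarily. Observe the rewards of all awake experts.

**Theorem 1** *For every $\varepsilon\ge0$, FTAL satisfies*

$$R_T\le\varepsilon T+\sum_{k=1}^n\left(\frac5{u_k}+\frac4{d_k}\right).$$

*In particular, if the means are distinct, then $R_T\le\sum_{i=1}^{n-1}9/\Delta_{i,i+1}$.*

We bound the last term of (2) in two steps, one deterministic and one probabilistic.

**Lemma 2** *On every run of FTAL,*

$$\sum_{t\in M}\delta_t\le2\sum_{k=1}^n\sum_{s=1}^\infty\left[\Big(Z_{k,s}-\frac{u_k}4\Big)_++\Big(-Z_{k,s}-\frac{d_k}4\Big)_+\right].$$

*Proof* Take $t\in M$. Let $j=x_t$ and $i=i_t$ have been observed $s$ and $q$ times, respectively, before round $t$. Since FTAL chose $j$, we have $\mu_j+Z_{j,s}\ge\mu_i+Z_{i,q}$, that is, $\delta_t\le Z_{j,s}-Z_{i,q}$. Since $\delta_t=\Delta_{i,j}>\varepsilon$, both $u_j$ and $d_i$ are at most $\delta_t$. Therefore

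$$\delta_t\le2\delta_t-\frac{u_j+d_i}2\le2\Big(Z_{j,s}-\frac{u_j}4\Big)_++2\Big(-Z_{i,q}-\frac{d_i}4\Big)_+ .$$

Both experts are observed in round $t$, so their sample counts increase and neither term is used again. Summing over $t\in M$ proves the lemma. □

**Lemma 3** *For every action $k$, every $a>0$ and either sign,*

$$\sum_{s=1}^\infty\mathbb E(\pm Z_{k,s}-a)_+\le\frac1{2a}.$$

*Proof* By (1), the left side is

$$\int_a^\infty\sum_{s=1}^\infty\mathbb P[\pm Z_{k,s}>x]\,dx\le\int_a^\infty\frac{dx}{e^{2x^2}-1}\le\int_a^\infty\frac{dx}{2x^2}=\frac1{2a}.\qquad\square$$

*Proof of Theorem 1* Lemmas 2 and 3 give $\mathbb E\sum_{t\in M}\delta_t\le\sum_k(4/u_k+4/d_k)$. Substitute this in (2). □

*Remarks for small gaps.* To compare with the general statement of KNS, let $g_k^+$ and $g_k^-$ be the distances from $\mu_k$ to the nearest strictly larger and strictly smaller means. In their notation these are $\Delta_{i_0(k)-1,i_0(k)}$ and $\Delta_{j_0(k),j_0(k)+1}$. If there is no such mean, take the distance to be $\infty$. Put

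$$H_\varepsilon=\sum_{k=1}^n\left(\frac1{\max\{\varepsilon,g_k^+\}}+\frac1{\max\{\varepsilon,g_k^-\}}\right).$$

Theorem 6 of KNS states that $R_T\le2\varepsilon T+16H_\varepsilon$ for every $\varepsilon\ge0$. By definition, $u_k\ge\max\{\varepsilon,g_k^+\}$ and $d_k\ge\max\{\varepsilon,g_k^-\}$. Theorem 1 therefore gives the stronger bound $R_T\le\varepsilon T+5H_\varepsilon$.

*Remarks for unbounded rewards.* The following extension is not used elsewhere. Lemma 2 does not need bounded rewards, so suppose only that each $P_k$ has variance at most $\sigma^2$. Let $S_0=0,S_1,\dots$ be a random walk whose i.i.d. steps have mean $-a<0$ and variance at most $\sigma^2$. Then

$$\sum_{s\ge1}\frac{\mathbb E(S_s)_+}{s}=\mathbb E\sup_{s\ge0}S_s\le\frac{\sigma^2}{2a}.$$

The identity is due to Kac (1954) and Spitzer (1956), and the inequality to Kingman (1962). Taking $S_s=s(\pm Z_{k,s}-a)$ gives Lemma 3 with $\sigma^2/(2a)$ on the right. Forced rounds cost at most $\sum_k\Delta_{1,k}$ in total, so FTAL satisfies

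$$R_T\le\varepsilon T+\sum_k\Delta_{1,k}+4\sigma^2\sum_k\left(\frac1{u_k}+\frac1{d_k}\right).$$

For rewards in $[0,1]$ one may take $\sigma^2=1/4$, which improves the constant 9 in Theorem 1 to 3.

### 2.2 Multi-Armed Bandit Setting (Algorithm: AUER)

AUER is the sleeping version of UCB1 (Auer et al., 2002). It uses the confidence radius $\rho(t,s)=\sqrt{8\ln t/s}$.

> **Algorithm 2** (Awake Upper Estimated Reward). If some awake arm has never been played, play one such arm. Otherwise play an awake arm maximizing its average observed reward plus $\rho(t,s)$, where $t$ is the current round and $s$ is the arm's number of earlier plays. Break ties arbitrarily. Observe the reward of the played arm.

**Theorem 4** *For every $\varepsilon\ge0$, AUER satisfies*

$$R_T\le\varepsilon T+\sum_{k=1}^n\left(\frac{33\ln T+67}{u_k}+\frac1{d_k}\right).$$

*In particular, if the means are distinct, then $R_T\le(33\ln T+68)\sum_{i=1}^{n-1}1/\Delta_{i,i+1}$.*

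A mistake no longer yields a new sample of the best awake arm, so we subtract that arm's confidence radius from its error in place of a gap.

*Proof* Take $t\in M$. Let $j=x_t$ and $i=i_t$ have been played $s$ and $q$ times before round $t$, so that $1\le s,q<t$. The choice of $j$, together with $\rho(t,s)\le\rho(T,s)$, gives

$$\delta_t\le Z_{j,s}+\rho(T,s)-Z_{i,q}-\rho(t,q).$$

Since $\delta_t\le2\delta_t-u_j$ and $\frac1{66}+\frac{16}{33}=\frac12$, it follows that

$$\delta_t\le2\Big(Z_{j,s}-\frac{u_j}{66}\Big)_++2\Big(\rho(T,s)-\frac{16u_j}{33}\Big)_++2\big(-Z_{i,q}-\rho(t,q)\big)_+ . \tag{3}$$

We sum the three terms over $t\in M$. Arm $j$ is played in round $t$, so each pair $(j,s)$ occurs at most once. By Lemma 3, the first terms have expected total at most $\sum_j66/u_j$.

For the second terms, monotonicity in $s$ shows that, for $C\ge0$ and $a>0$,

$$\sum_{s\ge1}\big(\sqrt{C/s}-a\big)_+\le\int_0^{C/a^2}\big(\sqrt{C/s}-a\big)\,ds=\frac Ca .$$

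With $C=8\ln T$ and $a=16u_j/33$, their total is at most $\sum_j33\ln T/u_j$.

For fixed $i,q,t$, the third term is at most 2, and by (1) it is nonzero with probability at most $t^{-16}$. Summing over all $q<t$ and all $t\ge2$, arm $i$ contributes at most $2\sum_{t\ge2}t^{-15}<1$ in expectation. Only arms with $d_i\le1$ can be $i_t$ for some $t\in M$, so the third terms have expected total at most $\sum_i1/d_i$.

Substituting the three totals in (2) proves the theorem. □

*Remarks for small gaps.* Theorem 12 of KNS states that $R_T\le\varepsilon T+(33\ln T+\mathcal O(1))H_\varepsilon$ for every $\varepsilon\ge0$. By the comparison of gaps in Section 2.1, Theorem 4 implies this with $\mathcal O(1)$ replaced by 67. The second part of Theorem 4 implies their Theorem 10, with half its leading constant.

## 3 Conclusions

Consecutive gaps appear in the regret of FTAL for a direct reason. An expert's estimation error needs to be paid for only insofar as it exceeds a quarter of the gap $g$ to the neighboring mean, and over the expert's whole history this excess has expected sum at most $2/g$. The accounting is done for each expert by its own sample count, so the adversary's schedule and the identity of the competing expert drop out. With bandit feedback the same accounting applies, and the confidence radius supplies the factor $\ln T$.
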